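# An inertial projection algorithm converging in norm and almost everywhere for split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a consistent split feasibility problem involving a maximal monotone operator and countably many relatively nonexpansive mappings on a smooth, uniformly convex Banach space $E_1$. Given a bounded linear operator $L:E_1\to L^p(\mu)$, $1<p<\infty$, we construct an inertial shrinking projection algorithm whose iterates $x_n$ converge in norm to a solution while $Lx_n$ converges almost everywhere. The pointwise $\rho$-variation of $\{Lx_n\}$ belongs to $L^p$ whenever $\rho>2$ and $\rho\ge p$. The limit can be made arbitrarily close to the generalized projection of the initial point onto the solution set. In $L^2[0,1]$, we prove that no deterministic resolvent method can guarantee both norm and almost everywhere convergence to that projection itself, and that no convergent one can guarantee finite $2$-variation.

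**Keywords.** Split feasibility problem; Shrinking projection method; Almost everywhere convergence; Relatively nonexpansive mapping; Variation inequality.

## 1. Introduction

Given closed convex sets $C$ and $Q$ and a bounded linear operator $A$, the split feasibility problem of Censor and Elfving [1] asks for a point

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

The two sets are often described by fixed points or by zeros of monotone operators. A standard way to obtain norm convergence is the shrinking projection method of Takahashi, Takeuchi and Kubota [2], which projects a fixed anchor onto decreasing outer approximations of the solution set.

Ezeora and Ogbonna [3] combined this method with inertial extrapolation in 2-uniformly convex and 2-uniformly smooth spaces. Related work treats other split problems in Banach spaces [4, 5], mappings without demiclosedness [6], self-adaptive step sizes [7] and nonsummable errors [8]. The conclusion in all these papers is convergence in norm.

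When the unknown is a function, such as an image or a dose distribution, it is natural to ask whether the values of the iterates converge too. Norm convergence in $L^p$ gives this only along an unspecified subsequence. Almost everywhere convergence is known for iterated products of conditional expectations [9, 10], and variation estimates are known for positive analytic contractions [11]. Those results concern positive linear operators. We know of no corresponding result for the general problem (1.1).

In this paper, we strengthen the convergence in [3] to almost everywhere convergence, with no order or compactness assumption on the data.

* Let $E_1$ be smooth and uniformly convex, and fix a bounded linear operator $L:E_1\to L^p(\mu)$, $1<p<\infty$. If a solution exists, our iterates converge in norm to one, and $Lx_n$ converges almost everywhere. For $\rho>2$ with $\rho\ge p$, they satisfy an analogue of Lépingle's $\rho$-variation inequality for martingales [12] (Theorem 3.1).
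* If $E_1$ is 2-uniformly convex, as in [3], and $p=2$, it suffices to move the anchor by an explicit formula (Theorem 3.2).
* The limit is a solution as close as we wish to the nearest one. This tolerance is unavoidable: in $L^2[0,1]$, every deterministic resolvent method that always converges in norm to the nearest solution, including that of [3], diverges almost everywhere on some problem. The condition $\rho>2$ is also necessary (Theorem 3.3).

Several ideas are borrowed. The memory variables below are a scale-invariant form of the play operator of hysteresis theory [13]. Lemma 2.3 is a pathwise martingale inequality in the spirit of [14], and the mixing of upcrossing strategies over dyadic scales to control variation appears in [15]. Martingale inequalities were used to design online learning algorithms in [16]. Our negative results use the resisting-oracle technique [17]. The new step is to use the optimality condition of a shrinking projection in place of the martingale property.

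Section 2 contains the setting and the lemmas. Section 3 proves the convergence theorems and their sharpness. Section 4 gives an application in Sobolev spaces.

## 2. Preliminaries

All spaces are real. Let $E$ be a smooth, strictly convex and reflexive Banach space. Its normalized duality mapping $J:E\to E^*$ is bijective and norm-to-weak continuous. We use the letter $J$ in every such space. The functional

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$

vanishes only when $x=y$. It satisfies $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and

$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle z-y,Jy-Jx\rangle. \tag{2.1}$$

For a nonempty closed convex set $C$, the metric projection is denoted by $P_C$. The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$.

A mapping $S:E\to E$ with nonempty fixed point set $F(S)$ is *relatively quasi-nonexpansive* if $\phi(z,Sx)\le\phi(z,x)$ for all $z\in F(S)$ and $x\in E$. In that case

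$$F(S)=\bigcap_{x\in E}\{z:\phi(z,Sx)\le\phi(z,x)\},$$

so $F(S)$ is closed and convex. The mapping is *relatively nonexpansive* if, in addition, $z_n\rightharpoonup z$ and $\|z_n-Sz_n\|\to0$ imply $z\in F(S)$.

For a maximal monotone operator $B:E\to2^{E^*}$ and $\lambda>0$, the resolvent $J^B_\lambda=(J+\lambda B)^{-1}J$ is single-valued and defined on all of $E$. Monotonicity and (2.1) give $\phi(z,J_\lambda^Bx)\le\phi(z,x)$ for $z\in B^{-1}(0)$.

**Lemma 2.1.** [18, 19, 20] *Let $E$ and $C$ be as above.*

1. *For $x\in E$ and $z\in C$, we have $\langle z-P_Cx,J(x-P_Cx)\rangle\le0$ and $\phi(z,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(z,x)$.*
2. *If $E$ is uniformly convex and $\phi(x,y_n)\to0$, then $y_n\to x$.*
3. *If $E$ is 2-uniformly convex, there is $\kappa>0$ such that $\phi(x,y)\ge\kappa\|x-y\|^2$ for all $x,y\in E$.*

We work under the following assumption.

**(H)** The Banach space $E_1$ is smooth and uniformly convex, and $E_2$ is smooth, strictly convex and reflexive. The operator $A:E_1\to E_2$ is bounded and linear, and $B:E_1\to2^{E_1^*}$ is maximal monotone. The mappings $S_i:E_1\to E_1$, $i\ge1$, are relatively nonexpansive, and $T:E_2\to E_2$ is relatively quasi-nonexpansive. With $Q=F(T)$, the solution set

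$$\Gamma=\Big\{x\in B^{-1}(0)\cap\bigcap_{i\ge1}F(S_i):Ax\in Q\Big\}$$

is nonempty.

Our starting point is the following statement of Ezeora and Ogbonna. Only its Hilbert space case is used below, in Remark 3.1.

**Theorem 2.1.** [3, Theorem 3.1] *Assume (H), with $T$ closed and with $E_1$ both 2-uniformly convex and 2-uniformly smooth, of smoothness constant $k$. Put $S=J^{-1}\sum_i\tau_i(\sigma_iJ+(1-\sigma_i)JS_i)$, where $\tau_i,\sigma_i\in(0,1)$ and $\sum_i\tau_i=1$. Let $0<a\le\alpha_n<1$, $0<\beta<1$ and $0<\gamma\le1/(k\|A\|^2)$. Starting from $x_0,x_1\in E_1$ and $C_1=E_1$, define*

$$\begin{cases}
w_n=2x_n-x_{n-1},\\
u_n=J^{-1}\big(Jw_n+\gamma A^*J(P_Q-I)Aw_n\big),\\
v_n=J^{-1}\big((1-\alpha_n)Ju_n+\alpha_nJJ^B_\lambda u_n\big),\\
y_n=J^{-1}\big((1-\beta)Jv_n+\beta JSv_n\big),\\
C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,v_n)\le\phi(z,u_n)\le\phi(z,w_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1.
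\end{cases}\tag{2.2}$$

*Then $x_n\to\Pi_\Gamma x_1$ in norm.*

We shall use one half-space for each constraint, which avoids the step size $\gamma$. Such cuts are standard (compare [2, 4, 6]), and we claim no novelty for them. For $w\in E_1$, let $D_i(w)$ be the closed convex set of all $z\in E_1$ satisfying

$$\phi(z,J^B_\lambda w)\le\phi(z,w),\qquad \phi(z,S_iw)\le\phi(z,w),\qquad \langle Az-P_QAw,\,J(Aw-P_QAw)\rangle\le0.$$

Throughout, $\lambda>0$ is fixed, and $\{i(n)\}$ is a sequence of positive integers taking each value infinitely often.

**Lemma 2.2.** *Assume (H). Then $\Gamma\subset D_i(w)$ for all $i$ and $w$. If $w_n\to x$ and $x\in D_{i(n)}(w_n)$ for every $n$, then $x\in\Gamma$.*

*Proof.* The inclusion follows from the inequalities recalled above.

For the second assertion, note that $\phi(x,w_n)\to0$. By Lemma 2.1(2), both $S_{i(n)}w_n$ and $r_n=J_\lambda^Bw_n$ converge to $x$. Passing to the subsequence on which $i(n)=i$ gives $x\in F(S_i)$. The elements $(Jw_n-Jr_n)/\lambda\in Br_n$ converge weakly to $0$, so maximal monotonicity gives $0\in Bx$.

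Finally, put $v_n=Aw_n-P_QAw_n$. The third inequality defining $D_{i(n)}(w_n)$ gives $\|v_n\|^2\le\langle Aw_n-Ax,Jv_n\rangle$. Hence $v_n\to0$ and $Ax\in Q$. □

For a finite or infinite real sequence $\{y_n\}_{n\ge1}$, its *$\rho$-variation* is

$$V_\rho(y_n)=\sup_{n_0<\dots<n_l}\Big(\sum_{j=1}^l|y_{n_j}-y_{n_{j-1}}|^\rho\Big)^{1/\rho}.$$

It dominates $\sup_n|y_n-y_1|$, and an infinite sequence of finite $\rho$-variation converges. For sequences of functions, $V_\rho$ is taken pointwise.

Next we define the memory variables. Fix $1<p<\infty$, put $q=p/(p-1)$, and write $t^{\langle r\rangle}=|t|^r\operatorname{sgn}t$. For $0\le\delta\le1/2$, let

$$R_\delta(\eta,y)=\operatorname{median}\Big\{\eta,\ \frac{y}{1+\delta},\ \frac{y}{1-\delta}\Big\}.$$

This is the point nearest to $\eta$ in the interval $I_\delta(y)=\{t:|y-t|\le\delta|t|\}$, which contains $y$. As a function of $y$, it is nondecreasing and 2-Lipschitz. For $n,k\ge1$, put

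$$\omega_k=\frac1{k(k+1)},\qquad \delta_{n,k}=\begin{cases}2^{-k},&k\le n,\\0,&k>n.\end{cases}$$

Note that $\sum_k\omega_k=1$. To a real sequence $\{y_n\}$ with $y_1=0$ we attach

$$\eta_{1,k}=0,\qquad \eta_{n+1,k}=R_{\delta_{n,k}}(\eta_{n,k},y_{n+1}),\qquad \xi_n=\sum_{k\ge1}\omega_k\,\eta_{n,k}^{\langle p-1\rangle}. \tag{2.3}$$

Since $\eta_{n,k}=y_n$ for $k\ge n$, only finitely many numbers need to be stored at each step. All the $\eta_{n,k}$, and hence $\xi_n$, have the sign of $y_n$, and

$$|y_n-\eta_{n,k}|\le2^{-k}|\eta_{n,k}|,\qquad \tfrac23|y_n|\le|\eta_{n,k}|\le2|y_n|,\qquad |\xi_n|\le(2|y_n|)^{p-1}. \tag{2.4}$$

**Lemma 2.3.** *With the notation (2.3), define the nondecreasing sequence*

$$Z_N=\frac1q\sum_{n=1}^{N-1}\sum_{k\ge1}\omega_k\delta_{n,k}\big|\eta_{n+1,k}^{\langle p\rangle}-\eta_{n,k}^{\langle p\rangle}\big|.$$

1. *For all $N\ge1$ and $y\in\mathbb R$,*
$$Z_N+\sum_{n=1}^{N-1}\xi_n(y_{n+1}-y_n)+\xi_N(y-y_N)\le\frac{|y|^p}{p}.$$
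2. *If $\rho>2$ and $\rho\ge p$, then $V_\rho(y_1,\dots,y_N)^p\le c_{p,\rho}Z_N$, where $c_{p,\rho}$ depends only on $p$ and $\rho$.*
3. *If $\sup_NZ_N<\infty$, then $\{y_n\}$ and $\{\xi_n\}$ converge.*
4. *If $p=2$, then $|\xi_{n+1}-\xi_n|\le2|y_{n+1}-y_n|$ for all $n$.*

*Proof.* (1) Put $b(\eta,y)=\eta^{\langle p-1\rangle}y-|\eta|^p/q$. Young's inequality gives $b(\eta,y)\le|y|^p/p$.

Let $\eta'=R_\delta(\eta,y)$. Every $t$ strictly between $\eta$ and $\eta'$ lies outside $I_\delta(y)$. Thus $|y-t|>\delta|t|$, and $y-t$ has the sign of $\eta'-\eta$. Consequently,

$$b(\eta',y)-b(\eta,y)=(p-1)\int_\eta^{\eta'}|t|^{p-2}(y-t)\,dt\ge\frac\delta q\big|(\eta')^{\langle p\rangle}-\eta^{\langle p\rangle}\big|.$$

Since $b$ is affine in its second variable, it follows that

$$b(\eta_{n+1,k},y_{n+1})-b(\eta_{n,k},y_n)\ge\frac{\delta_{n,k}}q\big|\eta_{n+1,k}^{\langle p\rangle}-\eta_{n,k}^{\langle p\rangle}\big|+\eta_{n,k}^{\langle p-1\rangle}(y_{n+1}-y_n).$$

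Sum over $n<N$ and add $\eta_{N,k}^{\langle p-1\rangle}(y-y_N)$ to both sides. The left side becomes $b(\eta_{N,k},y)\le|y|^p/p$. Multiplying by $\omega_k$ and summing over $k$ proves (1).

(2) Put $M=\max_{n\le N}|y_n|$ and

$$U_k=\sum_{n=1}^{N-1}\big|\eta_{n+1,k}^{\langle p\rangle}-\eta_{n,k}^{\langle p\rangle}\big|.$$

Let $U_k'$ be the part of this sum with $n\ge k$. Using $\eta_{n,k}=y_n$ for $n\le k$, together with (2.4), we have

$$qZ_N=\sum_k\omega_k2^{-k}U_k',\qquad U_k\le U_k'+2kM^p,\qquad M^p\le(3/2)^pU_1'\le4q(3/2)^pZ_N. \tag{2.5}$$

Take $i<j\le N$ with $d=|y_j-y_i|>0$, and put $m=\max\{|y_i|,|y_j|\}$. As $d\le2m$, there is an integer $k\ge2$ such that

$$2^{3-k}m\le d<2^{4-k}m.$$

By (2.4),

$$|\eta_{j,k}-\eta_{i,k}|\ge d-2^{2-k}m\ge d/2,\qquad \max\{|\eta_{i,k}|,|\eta_{j,k}|\}\ge m/2.$$

For real $\alpha,\beta$, considering equal and opposite signs separately shows that

$$|\alpha^{\langle p\rangle}-\beta^{\langle p\rangle}|\ge\tfrac12|\alpha-\beta|\max\{|\alpha|,|\beta|\}^{p-1}.$$

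Hence $|\eta_{j,k}^{\langle p\rangle}-\eta_{i,k}^{\langle p\rangle}|\ge2^{-p-1}dm^{p-1}$. Since $\rho\ge p$, we obtain

$$d^\rho\le d\,(2^{4-k}m)^{\rho-1}\le2^{p+1}16^{\rho-1}M^{\rho-p}\,2^{-k(\rho-1)}\big|\eta_{j,k}^{\langle p\rangle}-\eta_{i,k}^{\langle p\rangle}\big|.$$

Apply this to consecutive indices of an increasing finite sequence, and group the terms according to $k$. This gives

$$V_\rho(y_1,\dots,y_N)^\rho\le2^{p+1}16^{\rho-1}M^{\rho-p}\sum_k2^{-k(\rho-1)}U_k.$$

Because $\rho>2$, both $\sup_k2^{-k(\rho-2)}/\omega_k$ and $\sum_kk2^{-k(\rho-1)}$ are finite. By (2.5), the right side is therefore at most $cM^{\rho-p}(Z_N+M^p)\le c'Z_N^{\rho/p}$, with constants depending only on $p$ and $\rho$.

(3) By (2), $\{y_n\}$ converges. For each $k$, (2.5) bounds $U_k$ independently of $N$, so $\{\eta_{n,k}\}_n$ converges. By (2.4), we may pass to the limit in the series defining $\xi_n$.

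(4) Since $\delta_{n,k}$ is nondecreasing in $n$, we have $\eta_{n,k}\in I_{\delta_{n,k}}(y_n)$. Thus $\eta_{n,k}=R_{\delta_{n,k}}(\eta_{n,k},y_n)$. The Lipschitz property of $R_\delta$ gives $|\eta_{n+1,k}-\eta_{n,k}|\le2|y_{n+1}-y_n|$, and (4) follows. □

Two classical results will be needed for sharpness.

**Lemma 2.4.**

1. (Menshov [21]) *There are an orthonormal sequence $\{e_k\}_{k\ge0}$ in $L^2[0,1]$ and a square summable real sequence $\{a_k\}_{k\ge1}$ such that $\sum_{k\ge1}a_ke_k$ diverges almost everywhere.*
2. (Lévy; see [22]) *For Brownian motion $W$ on any nondegenerate compact interval, the supremum of $\sum_j|W(t_j)-W(t_{j-1})|^2$ over all finite partitions is almost surely infinite.*

## 3. Main results

Let $(\Omega,\mu)$ be a measure space, and let $L:E_1\to L^p(\mu)$ be bounded and linear. The basic example is $E_1=L^p(\mu)$ with $L=I$.

Given iterates $x_1,\dots,x_n$, put $f_j=L(x_j-x_1)$. For $s\in\Omega$, let $\eta_{n,k}(s)$, $\xi_n(s)$ and $Z_n(s)$ be the quantities attached in Section 2 to the numbers $y_j=f_j(s)$. Define

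$$\psi_n(s,t)=\sum_{k\ge1}\omega_kR_{\delta_{n,k}}(\eta_{n,k}(s),t)^{\langle p-1\rangle},\qquad \Psi_n(f)=\int_\Omega\int_0^{f(s)}\psi_n(s,t)\,dt\,d\mu(s).$$

These objects depend only on $x_1,\dots,x_n$.

**Theorem 3.1.** *Assume (H). Let $1<p<\infty$, let $L:E_1\to L^p(\mu)$ be bounded and linear, let $\varepsilon\ge0$, and let $\{\theta_n\}$ be a bounded real sequence. For $x_0,x_1\in E_1$, define*

$$\begin{cases}
C_1=E_1,\\
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
C_{n+1}=C_n\cap D_{i(n)}(w_n),\\
x_{n+1}=\operatorname*{argmin}\limits_{z\in C_{n+1}}\big\{\phi(z,x_1)+\varepsilon\Psi_n(L(z-x_1))\big\},\quad n\ge1.
\end{cases}\tag{3.1}$$

*Put $u=\Pi_\Gamma x_1$. Then the sequence is well defined, and the following hold.*

1. *$\{x_n\}$ converges in norm to a point $x^*\in\Gamma$ with*
$$\phi(x^*,u)\le2^{p-1}\varepsilon\,\|L(u-x_1)\|_p^p. \tag{3.2}$$
*In particular, $x^*=\Pi_\Gamma x_1$ when $\varepsilon=0$.*
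2. *If $\varepsilon>0$, then $Lx_n\to Lx^*$ almost everywhere. Moreover, for every $\rho>2$ with $\rho\ge p$,*
$$\Big\|\sup_{n\ge1}|Lx_n-Lx_1|\Big\|_p^p\le\|V_\rho(Lx_n)\|_p^p\le c_{p,\rho}\Big(\frac{\phi(u,x_1)}\varepsilon+\frac{\|L(u-x_1)\|_p^p}p\Big). \tag{3.3}$$

*Proof.* Write $f=L(u-x_1)$ and

$$g_n(z)=\phi(z,x_1)+\varepsilon\int_\Omega\xi_n\,Lz\,d\mu.$$

The integral is defined because $\xi_n\in L^q(\mu)$ by (2.4). The argument has five steps.

**Step 1.** *The sequence is well defined, and*

$$\phi(z,x_n)\le g_n(z)-g_n(x_n),\qquad z\in C_n. \tag{3.4}$$

By Lemma 2.2, each $C_n$ is closed and convex and contains $\Gamma$.

The function $\psi_n(s,t)$ is measurable in $s$, and continuous and nondecreasing in $t$. It has the sign of $t$, and $|\psi_n(s,t)|\le(2|t|)^{p-1}$. Hence $\Psi_n$ is nonnegative, convex and continuous on $L^p(\mu)$. By dominated convergence, its Gâteaux derivative at $v$ is $\psi_n(\cdot,v(\cdot))$. The objective in (3.1) is therefore continuous, coercive and strictly convex, so it has a unique minimizer on $C_{n+1}$.

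By (2.3), the derivative of $\Psi_n$ at $f_{n+1}$ is exactly $\xi_{n+1}$. Thus, for $n\ge2$, the optimality condition for $x_n$ is

$$2\langle z-x_n,Jx_n-Jx_1\rangle+\varepsilon\int_\Omega\xi_n\,L(z-x_n)\,d\mu\ge0,\qquad z\in C_n.$$

This also holds for $n=1$, since $\xi_1=0$. Identity (2.1) turns it into (3.4).

**Step 2.** *With $\Phi_N=\sum_{n=1}^{N-1}\phi(x_{n+1},x_n)+\phi(u,x_N)$, we have*

$$\Phi_N+\varepsilon\int_\Omega Z_N\,d\mu\le\phi(u,x_1)+\frac\varepsilon p\|f\|_p^p. \tag{3.5}$$

Use (3.4) with $z=x_{n+1}$ for $n<N$, and with $z=u$ for $n=N$. On adding these inequalities, the terms $\phi(\cdot,x_1)$ telescope, and we get

$$\Phi_N\le\phi(u,x_1)+\varepsilon\int_\Omega\Big[\sum_{n=1}^{N-1}\xi_n(f_{n+1}-f_n)+\xi_N(f-f_N)\Big]d\mu.$$

By Lemma 2.3(1), the integrand is at most $|f|^p/p-Z_N$. This proves (3.5). In particular, $\{\phi(u,x_N)\}$ is bounded, and so is $\{x_N\}$.

**Step 3.** *If $\varepsilon>0$, then (3.3) holds, $\{f_n\}$ converges almost everywhere, and $\{\xi_n\}$ converges almost everywhere and in $L^q(\mu)$ to a function $\xi$.*

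Estimate (3.3) follows from (3.5), Lemma 2.3(2) and monotone convergence. Also, $\sup_NZ_N$ is integrable, hence finite almost everywhere. Lemma 2.3(3) gives the two pointwise limits. By (2.4),

$$|\xi_n|\le\big(2\sup_j|f_j|\big)^{p-1},$$

and the right side belongs to $L^q(\mu)$ by (3.3). Dominated convergence completes this step. When $\varepsilon=0$, we put $\xi=0$.

**Step 4.** *$\{x_n\}$ converges in norm to a point of $\Gamma$.*

Let $C=\bigcap_nC_n$ and

$$g(z)=\phi(z,x_1)+\varepsilon\int_\Omega\xi\,Lz\,d\mu.$$

The function $g$ is continuous, coercive and strictly convex. Let $x^*$ be its minimizer on $C$. By Step 3, $g_n\to g$ uniformly on bounded sets.

Every weak cluster point of the bounded sequence $\{x_n\}$ belongs to $C$. Weak lower semicontinuity therefore gives $\liminf_ng(x_n)\ge g(x^*)$. By (3.4),

$$\limsup_n\phi(x^*,x_n)\le\limsup_n\big(g_n(x^*)-g_n(x_n)\big)\le0.$$

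Lemma 2.1(2) yields $x_n\to x^*$. Since $\{\theta_n\}$ is bounded, $w_n\to x^*$, and Lemma 2.2 gives $x^*\in\Gamma$.

Moreover, $f_n\to f^*:=L(x^*-x_1)$ in $L^p(\mu)$. This identifies the pointwise limit in Step 3 and proves assertion (2).

**Step 5.** *Estimate (3.2) holds.*

Passing to the limit in (2.4) and the sign relation preceding it, we get $\xi f^*\ge0$ and $|\xi|\le(2|f^*|)^{p-1}$ almost everywhere. These relations are trivial when $\varepsilon=0$. Hence

$$\xi(f-f^*)\le|\xi|\,(|f|-|f^*|)\le2^{p-1}|f|^p,$$

because the middle expression is positive only where $|f^*|<|f|$. Using Lemma 2.1(1) and then $g(x^*)\le g(u)$, we conclude that

$$\phi(x^*,u)\le\phi(x^*,x_1)-\phi(u,x_1)\le\varepsilon\int_\Omega\xi(f-f^*)\,d\mu\le2^{p-1}\varepsilon\|f\|_p^p.\qquad\square$$

For the spaces considered in [3] and $p=2$, the minimization in (3.1) can be replaced by one generalized projection.

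**Theorem 3.2.** *In the setting of Theorem 3.1, let $p=2$ and let $E_1$ be 2-uniformly convex, with $\kappa$ as in Lemma 2.1(3). Suppose that $4\varepsilon\|L\|^2\le\kappa$. Then all conclusions of Theorem 3.1 remain true when the last line of (3.1) is replaced by*

$$x_{n+1}=\Pi_{C_{n+1}}J^{-1}\Big(Jx_1-\frac\varepsilon2L^*\xi_n\Big). \tag{3.6}$$

*Proof.* The function minimized by the projection in (3.6) differs from $g_n$ by a constant. Thus Lemma 2.1(1) gives

$$\phi(z,x_n)\le g_{n-1}(z)-g_{n-1}(x_n),\qquad z\in C_n,\ n\ge2. \tag{3.7}$$

By Lemma 2.3(4), $\|\xi_n-\xi_{n-1}\|_2\le2\|L\|\|x_n-x_{n-1}\|$. Hence (3.4) holds for $n\ge2$ with the additional term

$$2\varepsilon\|L\|^2\|x_n-x_{n-1}\|\,\|z-x_n\|$$

on the right. For $n=1$ it holds unchanged.

Put $d_n=\|x_{n+1}-x_n\|$ for $n<N$, and $d_N=\|u-x_N\|$. In Step 2, the additional terms add up to

$$2\varepsilon\|L\|^2\sum_{n=2}^Nd_{n-1}d_n\le\frac\kappa2\sum_{n=1}^Nd_n^2\le\frac12\Phi_N.$$

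So (3.5) holds with $\Phi_N/2$ in place of $\Phi_N$. This gives boundedness of $\{x_n\}$ and all the conclusions of Step 3. Step 4 applies with (3.7) in place of (3.4), and Step 5 is unchanged. □

Taking $L=I$ and $\kappa=1$ gives the Hilbert space form.

**Corollary 3.1.** *Assume (H) with $E_1=L^2(\mu)$. Let $p=2$, $L=I$ and $0<\varepsilon\le1/4$, and let $\{\theta_n\}$ be bounded. Define $w_n$ and $C_n$ as in (3.1), and put*

$$x_{n+1}=P_{C_{n+1}}\big(x_1-\tfrac\varepsilon2\xi_n\big).$$

*Then $\{x_n\}$ converges in norm and almost everywhere to a point $x^*\in\Gamma$. With $d=\operatorname{dist}(x_1,\Gamma)$,*

$$\|x^*-P_\Gamma x_1\|_2\le\sqrt{2\varepsilon}\,d,\qquad \|V_\rho(x_n)\|_2\le c_\rho\,\varepsilon^{-1/2}d\quad(\rho>2),$$

*where $c_\rho$ depends only on $\rho$.*

We next show that the tolerance in the limit and the restriction $\rho>2$ cannot be removed by changing the algorithm. It suffices to take $E_1=E_2=L^2[0,1]$ and $A=T=S_i=I$, so that $\Gamma=B^{-1}(0)$.

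A *method* is a deterministic rule which, at step $n$, uses the previous answers to choose an output $x_n\in L^2[0,1]$ and a query $(w_n,\lambda_n)\in L^2[0,1]\times(0,\infty)$. It then receives the answer $J^B_{\lambda_n}w_n$. No continuity or measurability of the rule is assumed, so averaging and adaptive selection of earlier iterates are allowed.

Call $B$ *admissible* if $B=\partial h$ for a continuous convex function $h:L^2[0,1]\to\mathbb R$ having a minimizer. Call a method *convergent* if its outputs converge in norm to a zero of $B$ for every admissible $B$.

**Theorem 3.3.** *Consider any convergent method on $L^2[0,1]$.*

1. *If its limit is always the zero of least norm, then there is an admissible $B$ for which $\{x_n\}$ diverges almost everywhere.*
2. *Whatever its limits are, there is an admissible $B$ for which $V_2(x_n)=\infty$ on a set of measure at least $1/2$.*

*Proof.* Let $\{e_j\}_{j\ge0}$ be an orthonormal sequence with closed span $G$, and let $\{a_k\}_{k\ge1}$ be square summable. Both will be specified in Steps 3 and 4. Form a list $K_1,K_2,\dots$ of the following sets, each occurring infinitely often:

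* the subspace $G$;
* the hyperplanes $\{x:\langle x,e_j\rangle=a_k\}$, for $j,k\ge1$;
* the slabs $\{x:\alpha\le\langle x,e_0\rangle\le\beta\}$, for rational $\alpha<\beta$.

For $\Lambda\subset\mathbb N$, put

$$h_\Lambda(x)=\sup_{i\in\Lambda}2^{-i}\Big(\frac{\operatorname{dist}(x,K_i)}{1+\operatorname{dist}(0,K_i)}\Big)^2,\qquad K(\Lambda)=\bigcap_{i\in\Lambda}K_i,$$

with $h_\emptyset=0$ and $K(\emptyset)=L^2[0,1]$. The $i$th term is at most $2^{-i}(1+\|x\|)^2$, so $h_\Lambda$ is convex and continuous. If $K(\Lambda)$ is nonempty, it is the zero set of $\partial h_\Lambda$.

**Step 1.** *If $w\notin K(\Lambda)$ and $\lambda>0$, there is $N$ such that the answer to $(w,\lambda)$ is the same for all operators $\partial h_{\Lambda'}$ with $\Lambda'\cap[1,N]=\Lambda\cap[1,N]$.*

Let $y$ be the answer for $\Lambda$, so that $w-y\in\lambda\partial h_\Lambda(y)$. If $y\in K(\Lambda)$, then $0\le h_\Lambda\le\|\cdot-y\|^2$. This forces $\partial h_\Lambda(y)=\{0\}$ and $w=y$, a contradiction. Thus $h_\Lambda(y)>0$.

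Choose $c>0$ and a bounded neighbourhood of $y$ on which $h_\Lambda>c$. For large $N$, all terms with $i>N$ are at most $c$ on this neighbourhood. Hence $h_{\Lambda'}=h_\Lambda$ there, and the two subdifferentials at $y$ agree. This proves the claim.

If $w\in K(\Lambda)$, the answer is $w$, as it is for $\Lambda=\emptyset$. So every answer to a given query is also the answer for some finite index set. There are only countably many such answers. By induction on the step number, the points queried by the method, over all choices of $\Lambda$, form a countable set. Fix $a_0\in\mathbb R$ different from $\langle w,e_0\rangle$ for every $w$ in this set.

**Step 2.** *Construction of the operator.*

Start with $j_0=t_0=N_0=0$ and $\Lambda_0=\emptyset$. At stage $k\ge1$, choose an index $j_k>j_{k-1}$ and put

$$\Gamma_k=\{x\in G:\langle x,e_{j_i}\rangle=a_i\text{ for }0\le i\le k\},$$

$$\Lambda_k=(\Lambda_{k-1}\cap[1,N_{k-1}])\cup\{i>N_{k-1}:K_i\supset\Gamma_k\}.$$

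The sets $\Gamma_k$ decrease, and each is an intersection of members of the list. Since each member occurs infinitely often, $K(\Lambda_k)=\Gamma_k$.

For $\partial h_{\Lambda_k}$, the method converges to some $z_k\in\Gamma_k$. Choose $t_k>t_{k-1}$ such that

$$\|x_{t_k}-z_k\|_2\le2^{-k}. \tag{3.8}$$

By the choice of $a_0$, no query lies in $\Gamma_k$. Step 1 therefore provides $N_k>N_{k-1}$ such that the first $t_k$ steps are the same for all index sets agreeing with $\Lambda_k$ on $[1,N_k]$.

Let $\Lambda=\bigcup_k(\Lambda_k\cap[1,N_k])$ and $B=\partial h_\Lambda$. The set $K(\Lambda)$ contains $\sum_{i\ge0}a_ie_{j_i}$, so $B$ is admissible. For this $B$, inequality (3.8) holds for every $k$. In particular,

$$\sum_k|x_{t_k}-z_k|<\infty\quad\text{almost everywhere}. \tag{3.9}$$

Notice that $j_k$ may be chosen after $z_1,\dots,z_{k-1}$ are known.

**Step 3.** *Proof of (1).*

Take $\{e_j\}$ and $\{a_k\}$ from Lemma 2.4(1), and let $j_k=k$. The point of least norm in $\Gamma_k$ is $z_k=\sum_{i=0}^ka_ie_i$. These partial sums diverge almost everywhere. By (3.9), so does $\{x_{t_k}\}$.

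**Step 4.** *Proof of (2).*

Let the $e_j$ be independent standard Gaussian variables on $[0,1]$. By Lemma 2.4(2) and continuity of Brownian paths, each interval $[1-2^{1-m},1-2^{-m}]$, $m\ge1$, has a finite grid on which the $2$-variation of $W$ exceeds $m$ with probability at least $1-2^{-m}$. List all the grid points and endpoints as $0=\tau_0<\tau_1<\cdots$, and put $a_k=(\tau_k-\tau_{k-1})^{1/2}$ for $k\ge1$. Then $\sum_{k\ge1}a_k^2=1$. For any choice of the indices $j_k$, the sums

$$s_k=\sum_{i=0}^ka_ie_{j_i}$$

have the same increments in law as $W(\tau_k)$. Thus $V_2(s_k)=\infty$ almost everywhere.

In Step 2, choose $j_k$ so large that $|\langle z_m,e_{j_k}\rangle|\le2^{-k}$ for all $m<k$. Since $z_k\in\Gamma_k$, we can write

$$z_k=s_k+v_k+r_k,\qquad r_k=\sum_{i>k}\langle z_k,e_{j_i}\rangle e_{j_i},$$

where $\|r_k\|_2\le2^{-k}$ and $v_k$ lies in the closed span of those $e_j$ that are never selected.

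The Gaussian sequence $\{v_k\}$ is symmetric and independent of $\{s_k\}$. Therefore $\{s_k+v_k\}$ and $\{s_k-v_k\}$ have the same law. As

$$2V_2(s_k)\le V_2(s_k+v_k)+V_2(s_k-v_k),$$

we get $V_2(s_k+v_k)=\infty$ on a set of measure at least $1/2$. By (3.9) and the bound on $r_k$, the sequence $\{x_{t_k}-s_k-v_k\}$ is absolutely summable almost everywhere, and so has finite $2$-variation. Hence $V_2(x_n)=\infty$ on a set of measure at least $1/2$. □

**Remark 3.1.** Take $A=T=S_i=I$, $\gamma=1$ and $x_0=x_1=0$ in (2.2), on $L^2[0,1]$. Extended arbitrarily if some $C_n$ becomes empty, this recursion is a method in the above sense. By [3, Corollary 3.1], it converges to the zero of least norm. Theorem 3.3(1) shows that it diverges almost everywhere for some admissible $B$. Thus the conclusion of Corollary 3.1 is false for the algorithm of [3].

**Remark 3.2.** The algorithms depend on $L$, which must be chosen in advance, but not on $\rho$. For $1<p\le2$, estimate (3.3) covers every $\rho>2$. For $p>2$, we have not proved it in the range $2<\rho<p$. This restriction affects neither almost everywhere convergence nor the maximal inequality. Theorem 3.3 concerns deterministic methods only.

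## 4. The application

We apply Theorem 3.1 to monotone inclusions with pointwise constraints on a function and its gradient.

Let $O\subset\mathbb R^d$ be open and let $1<p<\infty$. Equip $\Omega=O\times\{0,\dots,d\}$ with the product $\mu$ of Lebesgue and counting measure. Define

$$L:W^{1,p}(O)\to L^p(\mu),\qquad Lx=(x,\partial_1x,\dots,\partial_dx),$$

and give $W^{1,p}(O)$ the norm $\|Lx\|_p$. Let $B$ be a maximal monotone operator on this space, and let $K(s)\subset\mathbb R^{d+1}$, $s\in O$, be closed convex sets. Consider the problem of finding $x$ such that

$$0\in Bx\quad\text{and}\quad(x(s),\nabla x(s))\in K(s)\ \text{ for almost every }s\in O. \tag{4.1}$$

Obstacle constraints and gradient bounds have this form. Put

$$Q=\{v\in L^p(\mu):v(s,\cdot)\in K(s)\text{ for almost every }s\in O\}.$$

**Theorem 4.1.** *Suppose that (4.1) has a solution. Generate $\{x_n\}$ by (3.1), with $E_1=W^{1,p}(O)$, $E_2=L^p(\mu)$, $A=L$, $T=\Pi_Q$, $S_i=I$, $\varepsilon>0$ and bounded $\{\theta_n\}$. Then $\{x_n\}$ converges in $W^{1,p}(O)$ to a solution $x^*$ of (4.1). For almost every $s\in O$,*

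$$x_n(s)\to x^*(s),\qquad \nabla x_n(s)\to\nabla x^*(s),\qquad \operatorname{dist}\big((x_n(s),\nabla x_n(s)),K(s)\big)\to0.$$

*Moreover, $\sup_n(|x_n|+|\nabla x_n|)\in L^p(O)$.*

*Proof.* The space $E_1$ is isometric to a closed subspace of $L^p(\mu)$, so it is smooth and uniformly convex. The set $Q$ is nonempty and convex. It is closed because every norm convergent sequence in $L^p(\mu)$ has an almost everywhere convergent subsequence. By Lemma 2.1(1), $T$ is relatively quasi-nonexpansive with $F(T)=Q$. Hence (H) holds, and $\Gamma$ is the solution set of (4.1). All assertions now follow from Theorem 3.1. □
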